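\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dist}{\mathrm{dist}}
\allowdisplaybreaks

\title{The cost of learning the prior on the increments\\ in change point denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spike and slab methods for change point analysis treat the increments of a signal as independent draws from a distribution that the analyst must choose. We study the cost of learning this distribution from one series of length $T$ observed in Gaussian noise. The benchmark is the posterior mean under the true distribution, and the regret is the difference between root mean squared errors. Over all increment distributions on a fixed bounded interval, with the noise level unknown in a fixed range, we show that the minimax regret is $T^{-1/3}$ up to logarithmic factors. This is polynomially slower than the nearly parametric rate known for independent means. No condition on sparsity, spacing, minimum jump size or smoothness of the slab is needed. For Gaussian scale mixtures with polynomially bounded scales and known noise level, a class that contains the usual spike and slab priors, the regret is $O(T^{-1/2}\log^3T)$. The main tool is a bound, free of mixing assumptions, on how fast the Bayes risk of a finite state Markov prior can vary with the noise level. Our estimator is explicit, but we do not give an efficient algorithm for it.

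\vskip 5mm
\textbf{Keywords}: Empirical Bayes, minimax regret, spike and slab, strong approximation
\end{abstract}

\section{Introduction}
\label{sec:intro}

Recovering a signal that changes abruptly is a basic problem in statistics. Suppose that we observe $Y=(Y_1,\ldots,Y_T)^\top$ with
\begin{equation}
\label{eq:model}
Y_t=f_t+\sigma\epsilon_t,\qquad f_t=\beta_1+\cdots+\beta_t,\qquad 1\le t\le T,
\end{equation}
where the $\epsilon_t$ are independent standard Gaussian variables. The change points are the times with $\beta_t\neq0$. We take the increments $\beta_t$ to be independent draws from a distribution $G$, independent of the noise. The main example is $G=(1-q)\delta_0+qG_1$. It produces a step function with about $qT$ changes, whose sizes are drawn from the slab $G_1$.

The frequentist theory for \eqref{eq:model} is well developed. Detection and localization are treated by \citet{frick}, \citet{fryz} and \citet{verzelen}, among many others. The minimax total squared error for signals with $K\ge2$ changes has order $\sigma^2K\log(eT/K)$ \citep{gao}. Worst case rates say little about the choice of a prior. They ignore constants, and the Bayes risk can be of the smaller order $\sigma^2K$.

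On the Bayesian side, \citet{cappello} take $G$ to be a mixture of a narrow and a wide centered Gaussian. They prove localization results for variants of their method, and point out that their theory does not say how to choose $q$. Horseshoe and Laplace increments are used by \citet{faulkner}, and \citet{kamilov} compute the posterior mean when $G$ is known. Empirical Bayes methods for step functions go back to \citet{yao}. More recent ones are due to \citet{du} and to \citet{liu}, who obtain minimax concentration rates. These works fix the form of the prior in advance.

We ask whether $G$ has to be chosen at all: can an estimator that is not told $G$ do as well as one that is? Let $f^*=\E(f\mid Y)$ be the posterior mean under the true pair $(G,\sigma)$. Define the total Bayes risk, and the regret of an estimator $\widehat f$, by
\begin{equation}
\label{eq:regret}
R_T(G,\sigma)=\E\|f^*-f\|^2,\qquad
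\Reg_T(\widehat f;G,\sigma)=\Big(\frac{\E\|\widehat f-f\|^2}{T}\Big)^{1/2}-\Big(\frac{R_T(G,\sigma)}{T}\Big)^{1/2}.
\end{equation}
This is the question of \citet{robbins}, with regret measured on the scale used by \citet{jiang}. When the means $f_t$ are themselves independent and bounded, the regret is $O(T^{-1/2})$ up to logarithms \citep{jiang}; see \citet{polyanskiy} for lower bounds.

We make three contributions. $(i)$ Over all $G$ on a fixed bounded interval, with $\sigma$ unknown in a fixed range, the minimax regret lies between constant multiples of $T^{-1/3}$ and $T^{-1/3}\log^{8/3}T$. In particular, on this class one estimator has risk $(1+o(1))R_T$ whenever $R_T\gg T^{1/3}\log^{16/3}T$, and no estimator achieves this uniformly when $R_T\asymp T^{1/3}$. $(ii)$ For Gaussian scale mixtures with polynomially bounded scales and known $\sigma$, the regret is $O(T^{-1/2}\log^3T)$. $(iii)$ For every finite state Markov prior, we bound the derivative of the Bayes risk in the signal-to-noise ratio. The bound is the Bayes risk at a smaller ratio, multiplied by logarithms of $T$ and of the number of states, plus a constant.

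Empirical Bayes problems with dependence have been studied in other settings. \citet{mukherjee} and \citet{fan} prove consistency results for the prior in linear regression under conditions on the design. Universal denoisers for stationary signals \citep{siva} have total excess risk $o(T)$, which is uninformative when changes are rare. \citet{decastro} control smoothing distributions in hidden Markov models with finitely many states and a forgetting condition. The signal in \eqref{eq:model} is not stationary, and $G$ may depend on $T$, so that no uniform forgetting rate is available. To our knowledge, the rate of the minimax regret was not previously known in this model.

Section \ref{sec:method} defines the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limits. All proofs are in the appendices.

\section{Method}
\label{sec:method}

Fix a constant $B\ge1$ with $\sigma\in[1/B,B]$. We replace the two Gaussian components of \citet{cappello} by $J$ components, and put a uniform prior on their parameters. Let $\Theta_J$ be the finite set of pairs $(G',\sigma')$ with
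\[
G'=\sum_{k=1}^Jw_k\,\N(\mu_k,v_k^2),\qquad |\mu_k|\le T^B,\quad 0\le v_k\le T^B,\quad \frac1{2B}\le\sigma'\le B,
\]
where $(w_k)$ is a probability vector and all of $w_k,\mu_k,v_k,\sigma'$ are multiples of $T^{-4}$. Write $p_{G',\sigma'}$ for the density of $Y$ under $(G',\sigma')$, and set
\[
\bar p=\frac1{|\Theta_J|}\sum_{(G',\sigma')\in\Theta_J}p_{G',\sigma'},\qquad \Gamma=J\log T.
\]
Then $\log|\Theta_J|=O(\Gamma)$. Uniform mixtures over a net are a standard device in density estimation \citep{yang}.

A bound on the likelihood ratio between the true density and $\bar p$ controls the distance between posterior means on average over noise levels \citep{verdu}. We therefore add a little noise to the data and average over its variance. Let $W$ be a standard Brownian motion in $\mathbb R^T$, independent of everything else. Put $Y(u)=Y+W(u)$ and $\bar p_u=\bar p*\N(0,uI_T)$. For integers $0\le j\le\log_2T$, define
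\begin{equation}
\label{eq:candidates}
\widehat f^{(j)}=\frac1{\eta_j}\int_0^{\eta_j}\Big\{Y(u)+(\widehat\sigma^2+u)\nabla\log\bar p_u(Y(u))\Big\}\,du,\qquad \eta_j=\frac{2^{-j}}{3B^2}.
\end{equation}
The integrand is Tweedie's formula for the noisier data. If $\sigma$ is known, we take $\widehat\sigma=\sigma$. Otherwise we let $D_t=Y_t-Y_{t-1}$ and take $\widehat\sigma^2$ to be the point of $[B^{-2},B^2]$ closest to
\begin{equation}
\label{eq:sigma}
\frac1{T-3}\sum_{t=2}^{T-2}D_t(D_{t+2}-D_{t+1}).
\end{equation}
A long window $\eta_j$ discards information, while a short one averages too little. Algorithm \ref{alg} balances the two by a rule of the type introduced by \citet{gl}.

\begin{algorithm}[t]
\caption{Denoising with an unknown increment distribution}
\label{alg}
\textbf{Inputs:} $Y$, $B$, $J$ and a constant $C_1$. \qquad \textbf{Output:} $\widehat f$.
\begin{enumerate}
\item For $0\le j\le\log_2T$, compute $\widehat f^{(j)}$ from \eqref{eq:candidates} and set $r_j=C_1(\Gamma/\eta_j)^{1/2}$.
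\item Set $A_j=\max_{i\ge j}\big(\|\widehat f^{(i)}-\widehat f^{(j)}\|-2r_i\big)_+$, and let $\hat\jmath$ be the smallest minimizer of $A_j+2r_j$.
\item Return the projection of $\widehat f^{(\hat\jmath)}$ onto the Euclidean ball with center $Y$ and radius $T$.
\end{enumerate}
\end{algorithm}

The last step only limits the loss on events of small probability. The output depends on $W$. By Jensen's inequality, $\E(\widehat f\mid Y)$ is a nonrandomized estimator whose risk is no larger.

\section{Theory}
\label{sec:theory}

We first treat arbitrary bounded increments, then Gaussian scale mixtures, and finally the stability result behind both upper bounds. The distribution $G$ may depend on $T$ throughout.

\subsection{Minimax regret for bounded increments}

\begin{assumption}
\label{as1}
The distribution $G$ is supported on $[-B,B]$, and $\sigma\in[1/B,B]$. Both are otherwise unknown.
\end{assumption}

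Assumption \ref{as1} allows any frequency of changes, arbitrarily small jumps, slabs with atoms, and a random drift between the jumps.

\begin{theorem}
\label{thm1}
Suppose that Assumption \ref{as1} holds. Run Algorithm \ref{alg} with $J=\lceil(T\log T)^{1/3}\rceil$ and with $C_1$ large enough in terms of $B$. There are constants $C$ and $T_0$, depending only on $B$ and $C_1$, such that for $T\ge T_0$,
\[
\Reg_T(\widehat f;G,\sigma)\le C\,T^{-1/3}\log^{8/3}T.
\]
\end{theorem}

It follows that $\E\|\widehat f-f\|^2/R_T\to1$ whenever $R_T\gg T^{1/3}\log^{16/3}T$. For example, let $G=(1-q)\delta_0+qG_1$ with $q\le1/2$, where $G_1$ is any distribution on $\{\kappa\le|x|\le B\}$ and $\kappa>0$ is fixed. Lemma \ref{lem:lower} gives $R_T\gtrsim qT$. So the Bayes risk is attained with constant one once the expected number of changes is of larger order than $T^{1/3}\log^{16/3}T$. The next result shows that the exponent $1/3$ cannot be improved.

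\begin{theorem}
\label{thm2}
There are absolute constants $c,C>0$ with the following property. For all large $T$ there are $q\asymp T^{-2/3}$ and a finite family $\mathcal G_T$ of distributions $(1-q)\delta_0+qG_1$, with $G_1$ supported on $[2/3,1]$, such that $cT^{1/3}\le R_T(G,1)\le CT^{1/3}$ for all $G\in\mathcal G_T$. Moreover, for $\sigma=1$ and every possibly randomized estimator $\widehat f$,
\[
\max_{G\in\mathcal G_T}\frac{\E\|\widehat f-f\|^2}{R_T(G,1)}\ge1+c
\qquad\text{and}\qquad
\max_{G\in\mathcal G_T}\Reg_T(\widehat f;G,1)\ge c\,T^{-1/3}.
\]
\end{theorem}

The lower bound holds even though $q$ and $\sigma$ are known, so the difficulty lies in the slab. The exponent has a simple explanation. With $K$ changes, each jump is measured to precision about $(K/T)^{1/2}$, so about $(T/K)^{1/2}$ jump sizes can be told apart. An oracle that knows the list of possible sizes can round each measured jump to its exact value. The statistician can learn this list only if sizes recur, which requires $K\gg(T/K)^{1/2}$, that is, $K\gg T^{1/3}$.

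\subsection{Nearly parametric regret for Gaussian scale mixtures}

\begin{assumption}
\label{as2}
We have $G=\int\N(0,v^2)\,\nu(dv)$ for an unknown distribution $\nu$ on $[0,\infty)$ with $\nu((T^B,\infty))\le T^{-3}$. The noise level $\sigma\in[1/B,B]$ is known.
\end{assumption}

For $B$ large enough, this class contains the priors of \citet{cappello} for every value of $q$. It also contains Laplace, Student and horseshoe increments with polynomially bounded scale, with or without a point mass at zero.

\begin{theorem}
\label{thm3}
Suppose that Assumption \ref{as2} holds. Run Algorithm \ref{alg} with $\widehat\sigma=\sigma$ and $J=\lceil C_0\log^2T\rceil$, where $C_0$ is large enough in terms of $B$, and $C_1$ is large enough in terms of $B$ and $C_0$. There are constants $C$ and $T_0$, depending only on $B,C_0,C_1$, such that for $T\ge T_0$,
\[
\Reg_T(\widehat f;G,\sigma)\le C\,T^{-1/2}\log^3T.
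\]
\end{theorem}

Within this class, the sparsity level and the shapes of the spike and the slab can all be left to the data. The Bayes risk is attained with constant one as soon as $R_T\gg\log^6T$.

\subsection{Stability of the Bayes risk under a Markov prior}

Adding noise is harmless only if the Bayes risk varies slowly with the noise level. For general priors on $\mathbb R^T$ it does not. Under the uniform prior on a random code, the risk per coordinate has a jump in the limit \citep{merhav}. We show that a Markov prior with polynomially many states cannot behave in this way. For $Z\sim\N(0,I_T)$ independent of $f$, write
\begin{equation}
\label{eq:mmse}
m(s)=\E\big\|f-\E(f\mid\sqrt s\,f+Z)\big\|^2.
\end{equation}

\begin{theorem}
\label{thm4}
Let $T\ge2$ and let $(f_1,\ldots,f_T)$ be a real valued Markov chain, not necessarily homogeneous, in which each $f_t$ takes at most $S$ values. There is an absolute constant $C$ such that
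\[
0\le-m'(s)\le C\big\{m(1/2)\,\log T\,\log(ST)+1\big\},\qquad 3/4\le s\le1.
\]
\end{theorem}

Nothing is assumed about the transition probabilities or about the values of the states. The result is in the spirit of the rounding of phase transitions by disorder \citep{aizenman}. The proof borrows from \citet{chayes} the idea of differentiating the law of the disorder in a finite block. We apply that idea to second derivatives, and to each term of a dyadic chain rule for the posterior entropy.

\section{Discussion}
\label{sec:disc}

For independent bounded increments in Gaussian noise, the price of not knowing the prior is $T^{-1/3}$ in root mean squared error, up to logarithms. For the scale mixtures of Assumption \ref{as2} it is nearly parametric.

Several questions remain. A direct evaluation of $\bar p$ sums over $\exp\{O(J\log T)\}$ models, and we do not know whether a polynomial time estimator attains the same bounds. Our rate is sharp for the regret \eqref{eq:regret}. For the difference $\E\|\widehat f-f\|^2-R_T$, the upper bound has order $T^{1/6}R_T^{1/2}+T^{1/3}$ up to logarithms, and we do not know whether the first term is necessary. The constant in Theorem \ref{thm1} grows quickly with $B$, and we do not treat general unbounded increments or piecewise linear signals. Finally, our results concern the posterior mean. They do not show that the posterior inclusion probabilities of the oracle can be recovered.

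\appendix

\section{Notation for proofs}

We write $a\lesssim b$ if $a\le Cb$ for a constant depending only on $B,C_0,C_1$. The constants in Appendix \ref{app:lemmas} do not depend on $C_1$, and those in Appendices \ref{app:lower} and \ref{app:stab} are absolute. Except in Appendix \ref{app:stab}, $T$ is assumed large. We write $p=p_{G,\sigma}$ and $p_u=p*\N(0,uI_T)$. For two laws of the signal, let
\[
\dist(P,P')=\inf\E\min(1,\|f-f'\|),
\]
where the infimum is over couplings of $f\sim P$ and $f'\sim P'$.

We use three standard facts. First, every randomized estimator $g$ satisfies
\begin{equation}
\label{eq:pyth}
\E\|g-f\|^2=R_T(G,\sigma)+\E\|g-f^*\|^2.
\end{equation}
Second, the function $m$ in \eqref{eq:mmse} is nonincreasing and $m(s)\le T/s$. If $\E\|f\|^2<\infty$, then \citep{guo}
\begin{equation}
\label{eq:immse}
I(f;\sqrt s\,f+Z)=\frac12\int_0^sm(s')\,ds'.
\end{equation}
Third, let $f$ be uniform on two points $g,g'$, let $\sigma=1$, and let $\phi,\phi'$ be the two densities of $Y$. For any scalar or vector function $\xi$, the Bayes risk for estimating $\xi(f)$ is
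\begin{equation}
\label{eq:two}
\frac{\|\xi(g)-\xi(g')\|^2}2\int\frac{\phi\phi'}{\phi+\phi'}\ \ge\ \frac{\|\xi(g)-\xi(g')\|^2}4\,e^{-\|g-g'\|^2/4}.
\end{equation}
The inequality follows from Cauchy--Schwarz and $\int\sqrt{\phi\phi'}=e^{-\|g-g'\|^2/8}$.

\section{Auxiliary lemmas for the proofs of Theorems \ref{thm1} and \ref{thm3}}
\label{app:lemmas}

\begin{lemma}
\label{lem:transfer}
Let the noise level lie in a fixed compact subset of $(0,\infty)$, and suppose that $\dist(P,P')\lesssim T^{-2}$. Then the Bayes risks under $P$ and $P'$ differ by $O(1)$. So do the risks of any randomized estimator $g$ with $\|g-Y\|\le T$.
\end{lemma}

\begin{proof}
For such $g$, the risk at a fixed signal, $\rho(f)=\E_f\|g-f\|^2$, is $O(T^2)$. Its gradient is $\E_f\{2(f-g)+\|g-f\|^2\epsilon/\sigma\}$. By Cauchy--Schwarz, the inner product of this gradient with any unit vector is $O(T^2)$. Hence $|\rho(f)-\rho(f')|\lesssim T^2\min(1,\|f-f'\|)$, which proves the second claim.

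Now project either Bayes estimator onto the ball of radius $T$ about $Y$. If $\sigma\|\epsilon\|\le T$, the loss does not increase. Otherwise the new loss is at most $4\sigma^2\|\epsilon\|^2$. So the risk increases by at most $4\sigma^4\E\|\epsilon\|^4/T^2\lesssim1$, and the first claim follows from the second.
\end{proof}

Under Assumption \ref{as2}, replacing $v$ by $\min(v,T^B)$ changes the law of $f$ by at most $T^{-2}$ in $\dist$. By Lemma \ref{lem:transfer}, this changes $R_T$ and the risk of $\widehat f$ by $O(1)$, and so changes the regret by $O(T^{-1/2})$. \emph{From now on we therefore take $\nu$ to be supported on $[0,T^B]$.}

The next lemma uses the following theorem of \citet{sakhanenko}; see also \citet{zaitsev}. Let $\xi_1,\ldots,\xi_T$ be independent and centered, with $\lambda\E|\xi_t|^3e^{\lambda|\xi_t|}\le\E\xi_t^2$ for some $\lambda>0$ and all $t$. Then they can be coupled with independent centered Gaussian variables $\zeta_t$ of the same variances so that, for an absolute constant $c>0$,
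\begin{equation}
\label{eq:sakh}
\E\exp\Big(c\lambda\max_{t\le T}\Big|\sum_{i\le t}(\xi_i-\zeta_i)\Big|\Big)\le1+\lambda\Big(\sum_{t\le T}\E\xi_t^2\Big)^{1/2}.
\end{equation}

\begin{lemma}
\label{lem:code}
In the setting of Theorem \ref{thm1} or Theorem \ref{thm3}, we have $\log\{p(Y)/\bar p(Y)\}\lesssim\Gamma$ outside an event of probability $O(T^{-2})$.
\end{lemma}

\begin{proof}
We first find $(G',\sigma')\in\Theta_J$ with $|\sigma-\sigma'|\le T^{-4}$, and a coupling of the corresponding signals, such that
\begin{equation}
\label{eq:couple}
P(\|f-f'\|^2>C\Gamma)\lesssim T^{-2}.
\end{equation}
For this we may ignore the grid. Indeed, round the parameters of a $J$-component mixture to the grid. The component labels can be coupled to agree at all times with probability at least $1-TJT^{-4}$. When they agree, using the same standard Gaussian variables changes the signal by $O(T^{3/2}T^{-4})$ in expected norm. So rounding costs $O(T^{-2})$ in $\dist$.

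\emph{Bounded increments.} Split $[-B,B]$ into $J$ intervals of length $\delta=2B/J$. Let $w_k$ be the mass of $G$ on the $k$th interval, and let $\mu_k$ and $v_k^2$ be the conditional mean and variance there. Let $k_t$ be the index of the interval containing $\beta_t$. Given $(k_t)_{t\le T}$, the variables $\xi_t=\beta_t-\mu_{k_t}$ are independent, centered and bounded by $\delta$. Thus \eqref{eq:sakh} applies conditionally with $\lambda=1/(2\delta)$, and its right side is at most $1+\sqrt T$. Unconditionally, the variables $\beta_t'=\mu_{k_t}+\zeta_t$ are independent with law $\sum_kw_k\N(\mu_k,v_k^2)$. By Markov's inequality, with probability at least $1-T^{-2}$,
\[
\|f-f'\|^2\lesssim T\delta^2\log^2T\lesssim J\log T,
\]
where we used $J^3\ge T\log T$.

\emph{Scale mixtures.} We match moments, as in \citet{ghosal}. Replacing $v$ by $\max(v,T^{-4})$ costs $O(T^{-2})$ in $\dist$. Split $[T^{-4},T^B]$ into $O(\log T)$ intervals, on each of which $v^{-2}=\omega(1+z)$ for a fixed $\omega$ and $|z|\le1/4$. The map
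\[
z\longmapsto\{\omega(1+z)/2\pi\}^{1/2}\exp\{-\omega(1+z)x^2/2\}\in L^1(dx)
\]
is analytic on the complex disc $|z|<1$, and has norm at most $2$ for $|z|\le1/2$. By Cauchy's estimate, its Taylor polynomial of degree $N$ has error at most $2^{1-N}$ for $|z|\le1/4$. By Carath\'eodory's theorem, on each interval we can replace $\nu$ by a measure with at most $N+1$ atoms and the same integrals of $1,z,\ldots,z^N$. With $N=\lceil3\log_2T\rceil$, this changes $G$ by $O(T^{-3})$ in total variation and leaves $O(\log^2T)$ components. This proves \eqref{eq:couple} in both cases.

Now let $E=\{y:p(y)>e^xp_{G',\sigma'}(y)\}$, so that $P_{G',\sigma'}(E)\le e^{-x}$. For fixed $f$ and $f'$, Cauchy--Schwarz gives
\[
P(f+\sigma'\epsilon\in E)\le\exp\{\|f-f'\|^2/(2\sigma'^2)\}\,P(f'+\sigma'\epsilon\in E)^{1/2}.
\]
Averaging over the coupling yields $P_{G,\sigma'}(E)\le O(T^{-2})+e^{C'\Gamma-x/2}$. Replacing $\sigma'$ by $\sigma$ costs $O(T^{1/2}T^{-4})$ in total variation. Take $x=2C'\Gamma+4\log T$ and use $\bar p\ge p_{G',\sigma'}/|\Theta_J|$.
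\end{proof}

The following tail bound comes from the pathwise form of the mismatched estimation identity \citep{verdu,venkat}.

\begin{lemma}
\label{lem:path}
Let $V=\int_0^\infty\|\nabla\log\bar p_u(Y(u))-\nabla\log p_u(Y(u))\|^2\,du$. For every $x>0$,
\[
P\big(V>4\log\{p(Y)/\bar p(Y)\}+8x\big)\le e^{-x}.
\]
\end{lemma}

\begin{proof}
Put $\sigma_0=1/(2B)$. Absorbing part of the noise into the signal, we can write $p$ and $\bar p$ as the densities of $F+\sigma_0Z$ under two laws $P$ and $\bar P$ of $F$. Both laws have all exponential moments. Set $s=1/(\sigma_0^2+u)$ and $X_s=sY(u)$. By time inversion, $X_s-sF$ is a Brownian motion on $[0,\sigma_0^{-2}]$, independent of $F$. Define
\[
\mathcal L(s,x)=\int e^{\langle g,x\rangle-s\|g\|^2/2}P(dg),\qquad
a_s=\nabla_x\log\mathcal L(s,X_s)=Y(u)+s^{-1}\nabla\log p_u(Y(u)),
\]
and define $\bar{\mathcal L}$ and $\bar a_s$ in the same way from $\bar P$. Since $\partial_s\mathcal L+\frac12\Delta_x\mathcal L=0$, It\^o's formula gives $d\log\mathcal L=\langle a_s,dX_s\rangle-\frac12\|a_s\|^2ds$, and likewise for $\bar{\mathcal L}$. Also $a_s=\E(F\mid X_{s'},s'\le s)$, so $dX_s=a_s\,ds+d\widetilde W_s$ for a Brownian motion $\widetilde W$. The ratio $\bar{\mathcal L}/\mathcal L$ equals $1$ at $s=0$ and $\bar p(Y)/p(Y)$ at $s=\sigma_0^{-2}$. Hence
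\[
\log\frac{\bar p(Y)}{p(Y)}=M-\frac12\int_0^{\sigma_0^{-2}}\|\bar a_s-a_s\|^2ds,\qquad
M=\int_0^{\sigma_0^{-2}}\langle\bar a_s-a_s,d\widetilde W_s\rangle.
\]
Because $|du|=s^{-2}ds$, the integral of $\|\bar a_s-a_s\|^2$ equals $V$. The exponential supermartingale gives $\E e^{M/2-V/8}\le1$, and $M/2-V/8=V/8-\frac12\log\{p(Y)/\bar p(Y)\}$. Markov's inequality finishes the proof.
\end{proof}

For the last two lemmas we normalize the model. Subtract a median of $G$ from every increment, taking the median $0$ under Assumption \ref{as2}, and divide by $\sigma$. Let $\beta$ denote a normalized increment, and let $m$ be the function \eqref{eq:mmse} for the normalized signal. A known linear trend does not affect the Bayes risk, so
\begin{equation}
\label{eq:scale}
R_T\big(G,(\sigma^2+u)^{1/2}\big)=\sigma^2\,m\big(\sigma^2/(\sigma^2+u)\big).
\end{equation}
For integers $\ell\ge1$, define
\[
\psi(\ell)=\ell\,\E\min(1,\ell\beta^2),\qquad n=\min\big(\{\ell:\psi(\ell)\ge1\}\cup\{T\}\big).
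\]
The ratio $T/n$ plays the role of an effective number of changes.

\begin{lemma}
\label{lem:lip}
Under either assumption, $m(s)-m(1)\lesssim(1-s)(T/n)\log^3T+1$ for $3/4\le s\le1$.
\end{lemma}

\begin{proof}
Round each increment toward zero to a multiple of $T^{-4}$, and set it to zero if its modulus exceeds $T^{B+1}$. This costs $O(T^{-2})$ in $\dist$, so by Lemma \ref{lem:transfer} it changes $m(s)$ by $O(1)$. It does not increase $\psi$. We work with the rounded increments and keep the original $n$. The signal is now a Markov chain with $\log S\lesssim\log T$. By Theorem \ref{thm4}, it suffices to show that
\begin{equation}
\label{eq:half}
m(1/2)\lesssim(T/n)\log T.
\end{equation}

This is trivial if $n=1$. Otherwise let $\ell=n-1$. Then $\psi(\ell)<1$, so
\[
P(\ell\beta^2>1)\le\ell^{-1},\qquad \E(\beta^2;\,\ell\beta^2\le1)\le\ell^{-2}.
\]
Let $U$ list the pairs $(t,f_t)$ for which $\ell$ divides $t$ or $\ell\beta_t^2>1$. The list has expected length at most $2T/\ell$. Coding it entry by entry, with a stop symbol, shows that its entropy satisfies $H(U)\le(1+2T/\ell)\log(TS+1)$.

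Put $\mu=\E(\beta;\,\ell\beta^2\le1)$ and $g_t=f_{t_0}+(t-t_0)\mu$. Here $t_0\le t$ is the last listed time, with $t_0=0$ and $f_0=0$ if there is none. Then $g$ is a function of $U$, and $f_t-g_t=M_t-M_{t_0}$ for the martingale $M_t=\sum_{i\le t}(\beta_i1\{\ell\beta_i^2\le1\}-\mu)$. With $k=\lfloor t/\ell\rfloor$, both $t_0$ and $t$ lie in $[k\ell,(k+1)\ell]$. Doob's inequality therefore gives $\E(f_t-g_t)^2\le16/\ell$. By \eqref{eq:immse}, the monotonicity of $m$, and \eqref{eq:immse} applied conditionally on $U$,
\[
\tfrac14m(1/2)\le I(f;f/\sqrt2+Z)\le H(U)+\tfrac14\E\|f-g\|^2\lesssim(T/\ell)\log T.
\]
This proves \eqref{eq:half}.
\end{proof}

\begin{lemma}
\label{lem:lower}
Under Assumption \ref{as1}, $T/n\lesssim\{m(1)+1\}\log T$ and $m(1)\gtrsim T\,\E\beta^2$. Under Assumption \ref{as2}, $T/n\lesssim m(1)+1$.
\end{lemma}

\begin{proof}
In both cases we reveal extra information, which can only lower the Bayes risk.

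\emph{Bounded increments.} We have $|\beta|\le b:=2B^2$. Let $\mathcal R$ consist of $1$ and the powers of $4$ between $1$ and $n-1$. Then $\psi(r)\le1$ for all $r\in\mathcal R$. Fix $r\in\mathcal R$ with $r\le T/2$. Call an increment small if $r\beta^2\le b^2$, and put $e_r=\E(\beta^2;\,r\beta^2\le b^2)$. Note that $r^2e_r\le b^2\psi(r)\le b^2$. We claim that
\begin{equation}
\label{eq:swap}
m(1)\gtrsim T\,r\,e_r.
\end{equation}

If $r=1$, every increment is small. If $r\ge4$, an increment fails to be small with probability at most $\psi(r)/r\le1/r$. Since $0$ is a median, each of the events $\{\beta\text{ small},\ \beta\ge0\}$ and $\{\beta\text{ small},\ \beta\le0\}$ has probability at least $1/4$. Let $v$ be the variance of $\beta$ given that it is small. For an independent copy $\beta'$ we have $(\beta-\beta')^2\ge\beta^2+\beta'^2$ whenever $\beta\beta'\le0$. It follows that $e_r/4\le v\le4e_r/3$.

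Form $\lfloor T/2r\rfloor$ blocks of $2r$ consecutive increments. In each block, reveal the two halves as an unordered pair of vectors in $\mathbb R^r$. Reveal also the leftover increments. The signal is then known at the end of every block, and the blocks are independent problems with two equally likely candidates each. Let $d\in\mathbb R^{2r}$ be the difference between the signal in a block and the signal obtained by exchanging its halves. By \eqref{eq:two},
\[
m(1)\ge\tfrac14\lfloor T/2r\rfloor\,\E\big(\|d\|^2e^{-\|d\|^2/4}\big).
\]
All $2r$ increments are small with probability at least $(3/4)^8$. Write $\E'$ for expectation given this event. Under $\E'$, the coordinate $d_t$ is a sum of $\min(t,2r-t)$ independent symmetric variables, each with variance $2v$ and modulus at most $2b/\sqrt r$. Hence $\E'\|d\|^2=2r^2v$ and $\E'd_t^4\le12r^2v^2+8b^2v$, so
\[
\E'\|d\|^4\le4r^2(12r^2v^2+8b^2v)\le48b^2\,\E'\|d\|^2.
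\]
Jensen's inequality, applied to the law weighted by $\|d\|^2$, gives $\E'(\|d\|^2e^{-\|d\|^2/4})\ge2r^2v\,e^{-12b^2}$. This proves \eqref{eq:swap}. Taking $r=1$ gives $m(1)\gtrsim T\,\E\beta^2$.

For the bound on $T/n$ we may assume $n\le T/2$, so that $\psi(n)\ge1$. Given $|x|\le b$, let $r$ be the largest element of $\mathcal R$ with $rx^2\le b^2$. Either $4r\ge n$, or $4rx^2>b^2\ge4$. In both cases $rx^2\ge\min(1,nx^2)/4$. Therefore
\[
\sum_{r\in\mathcal R}re_r\ge\frac{\psi(n)}{4n}\ge\frac1{4n}.
\]
Now sum \eqref{eq:swap} over the $O(\log T)$ elements of $\mathcal R$.

\emph{Scale mixtures.} We may assume $n\le T/3$, so that $\psi(n)\ge1$. Reveal the standard deviation $v_t$ of every increment, and form $\lfloor T/3n\rfloor$ blocks of length $3n$. In one block, let $S_1$ and $S_3$ be the sums of the increments in the first and last thirds, with conditional variances $V_1$ and $V_3$. Over either of these thirds, the variable $X=\sum_t\min(1,nv_t^2)$ satisfies $\E X\ge\psi(n)\ge1$ by Jensen's inequality, and $\mathrm{Var}\,X\le\E X$. The Paley--Zygmund inequality gives $P(X\ge1/2)\ge1/8$. So $V_1,V_3\ge1/(2n)$ with probability at least $1/64$.

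In each block where this occurs, reveal $S_1+S_3$, the increments in the middle third, and the residuals $\beta_t-v_t^2S_i/V_i$ in the outer thirds. These residuals are independent of $(S_1,S_3)$. Reveal all increments outside such blocks. The blocks are now independent problems. In each, the signal is a known vector plus $S_1h$, where $h$ is known and equals $1$ on the middle third. The variable $S_1$ is Gaussian with conditional variance $w=V_1V_3/(V_1+V_3)\ge1/(4n)$. The Bayes risk in the block is thus $w\|h\|^2/(1+w\|h\|^2)\ge1/5$. Hence $m(1)\ge\lfloor T/3n\rfloor/320$.
\end{proof}

\section{Proof of Theorems \ref{thm1} and \ref{thm3}}

Put $L=(T/n)\log^3T$ and $R=R_T(G,\sigma)$. By Tweedie's formula,
\[
f^*(u):=\E\{f\mid Y(u)\}=Y(u)+(\sigma^2+u)\nabla\log p_u(Y(u)).
\]
For $u\le\eta_0$ we have $\sigma^2/(\sigma^2+u)\ge3/4$. So \eqref{eq:pyth}, \eqref{eq:scale} and Lemma \ref{lem:lip} give
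\begin{equation}
\label{eq:bias}
\E\|f^*(u)-f^*\|^2=R_T\big(G,(\sigma^2+u)^{1/2}\big)-R\lesssim uL+1.
\end{equation}
Write $\widehat f^{(j)}-f^*=b_j+e_j$, where
\begin{align*}
b_j&=\frac1{\eta_j}\int_0^{\eta_j}\big\{f^*(u)-f^*+(\widehat\sigma^2-\sigma^2)\nabla\log p_u(Y(u))\big\}\,du,\\
e_j&=\frac1{\eta_j}\int_0^{\eta_j}(\widehat\sigma^2+u)\big\{\nabla\log\bar p_u(Y(u))-\nabla\log p_u(Y(u))\big\}\,du.
\end{align*}

\emph{Bound on $b_j$.} Under Assumption \ref{as1}, $\E D_tD_{t+2}=(\E\beta_1)^2$ and $\E D_tD_{t+1}=(\E\beta_1)^2-\sigma^2$. So the summands in \eqref{eq:sigma} have mean $\sigma^2$. They are $3$-dependent with bounded fourth moments, and hence $\E(\widehat\sigma^2-\sigma^2)^4\lesssim T^{-2}$. Under Assumption \ref{as2} this bound is trivial. Next,
\[
\nabla\log p_u(Y(u))=-\E\{Y(u)-f\mid Y(u)\}/(\sigma^2+u),
\]
so its norm has fourth moment $O(T^2)$. With \eqref{eq:bias} and Cauchy--Schwarz, we get $\E\|b_j\|^2\lesssim\eta_jL+1$. Setting $\bar b_j=\max_{i\ge j}\|b_i\|$ and summing over $i\ge j$,
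\begin{equation}
\label{eq:maxbias}
\E\bar b_j^{\,2}\lesssim\eta_jL+\log T.
\end{equation}

\emph{Bound on $e_j$.} By Lemmas \ref{lem:code} and \ref{lem:path}, there is an event $\Omega$ with $P(\Omega^c)\lesssim T^{-2}$ on which $V\lesssim\Gamma$. If $C_1$ is large enough, then on $\Omega$ we have, for all $j$,
\[
\|e_j\|\le(B^2+1)(V/\eta_j)^{1/2}\le r_j.
\]

\emph{Selection of the window.} Since $r_j$ increases with $j$, on $\Omega$ we have $\|\widehat f^{(i)}-\widehat f^{(j)}\|\le2\bar b_j+2r_i$ for $i\ge j$. Thus $A_j\le2\bar b_j$. Fix $j$. If $\hat\jmath\le j$, then
\[
\|\widehat f^{(\hat\jmath)}-\widehat f^{(j)}\|\le A_{\hat\jmath}+2r_j\le A_j+4r_j.
\]
If $\hat\jmath>j$, the same norm is at most $A_j+2r_{\hat\jmath}\le2A_j+2r_j$. In both cases,
\[
\|\widehat f^{(\hat\jmath)}-f^*\|\le5\bar b_j+5r_j\qquad\text{on }\Omega.
\]
If $\|f^*-Y\|\le T$, the final projection does not increase the distance to $f^*$. We always have $\|\widehat f-f^*\|\le T+\|f^*-Y\|$. So the event $\Omega^c\cup\{\|f^*-Y\|>T\}$ contributes at most $4T^2P(\Omega^c)+4\E\|f^*-Y\|^4/T^2\lesssim1$ to $\E\|\widehat f-f^*\|^2$. Together with \eqref{eq:maxbias}, this yields
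\[
\E\|\widehat f-f^*\|^2\lesssim\min_j\big(\eta_jL+\Gamma/\eta_j\big)+\log T\lesssim(\Gamma L)^{1/2}+\Gamma.
\]
For the last step, choose $\eta_j\asymp\min\{1,(\Gamma/L)^{1/2}\}$. This is possible because $\Gamma/L\ge T^{-2}$.

\emph{Conclusion.} By Lemma \ref{lem:lower}, $L\lesssim(R+1)\log^kT$, where $k=4$ under Assumption \ref{as1} and $k=3$ under Assumption \ref{as2}. Let $a=C(\Gamma\log^kT)^{1/2}$ with $C$ large. Then \eqref{eq:pyth} gives
\[
\E\|\widehat f-f\|^2\le R+2a\sqrt R+a^2=(\sqrt R+a)^2,
\]
so the regret is at most $a/\sqrt T$. Finally, $\Gamma\asymp T^{1/3}\log^{4/3}T$ in Theorem \ref{thm1} and $\Gamma\asymp\log^3T$ in Theorem \ref{thm3}. \qed

\section{Proof of Theorem \ref{thm2}}
\label{app:lower}

\emph{Construction.} Let $D$ be a large absolute constant, chosen below. Set
\[
\ell=\lceil\{9(D+1)T\}^{2/3}\rceil,\qquad q=1/\ell,\qquad N=\lceil T/\ell\rceil,\qquad h=(2/\ell)^{1/2}.
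\]
For $U\in\{0,1\}^N$, define
\[
a_k=\tfrac23+h\{(D+1)(k-1)+U_k\},\qquad G_U=(1-q)\delta_0+\frac qN\sum_{k=1}^N\delta_{a_k}.
\]
Since $h(D+1)N\le1/3$, the $a_k$ lie in $[2/3,1]$. Any two of them differ by at least $Dh$. Let $\mathcal G_T=\{G_U\}$. Draw $U$ uniformly, and generate the increments from independent labels in $\{0,\ldots,N\}$ that are independent of $U$. The label $0$ stands for no jump, and the label $k\ge1$ for a jump of size $a_k$.

Let $f^*=\E(f\mid Y,U)$, and let $f'$ be an independent draw from the posterior given $(Y,U)$. Given $U$, the pairs $(f,Y)$ and $(f',Y)$ have the same law. So $\epsilon'=Y-f'$ is standard Gaussian and independent of $f'$, and
\begin{equation}
\label{eq:replica}
f-f'=\epsilon'-\epsilon.
\end{equation}

Form $\lfloor T/8\ell\rfloor$ disjoint blocks, each made of eight consecutive windows $I_1,\ldots,I_8$ of length $\ell$. Fix one block. Write $\bar g_k$ for the average of a vector $g$ over $I_k$, and put $\xi(g)=(\bar g_6-\bar g_2)/h$. This is the inner product of $g$ with a unit vector supported on the block. Let $A$ be the event that
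\begin{itemize}
\item the block contains exactly two jumps, one in $I_4$ and one in $I_8$;
\item their labels $i,j$ are distinct and occur nowhere else in the series;
\item $U_i+U_j=1$.
\end{itemize}
Then
\[
P(A)=\tfrac12(1-q)^{8\ell-2}(1-1/N)(1-2q/N)^{T-8\ell}\ge e^{-10}/4
\]
for large $T$. On $A$ we have $\xi(f)=a_i/h$.

\emph{Every estimator errs on $A$.} Condition on the labels, and on $U$ up to the exchange of $U_i$ and $U_j$. On $A$ this leaves two equally likely signals. They differ by $h$ between the two jumps and agree elsewhere. Their squared distance is at most $5\ell h^2=10$, and their values of $\xi$ differ by $1$. By \eqref{eq:two},
\begin{equation}
\label{eq:learner}
\E\big[1_A\{\xi(\widehat f)-\xi(f)\}^2\big]\ge c_1:=e^{-25/2}/16.
\end{equation}

\emph{The oracle is accurate on $A$.} Let $E_0$ be the event that $|\bar f_k-\bar f'_k|<1/6$ for all $k\le7$. By \eqref{eq:replica}, $P(E_0^c)\to0$. On $A\cap E_0$ we have $\bar f'_7-\bar f'_1<4/3$ and $\bar f'_5-\bar f'_3>0$. Recall that $f'$ is nondecreasing, with jumps of size at least $2/3$. The first inequality shows that it has at most one jump in $I_2\cup\cdots\cup I_6$. The second shows that it has a jump in $I_3\cup I_4\cup I_5$. Therefore $\xi(f')=a_k/h$ for some $k$, and $\zeta=\xi(f')-\xi(f)$ is either zero or at least $D$ in modulus. By \eqref{eq:replica}, $\E\zeta^4\le48$. Averaging over $f'$ by Jensen's inequality,
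\[
\E\big[1_A\{\xi(f^*)-\xi(f)\}^2\big]\le\E(1_A\zeta^2)\le48/D^2+\{48P(E_0^c)\}^{1/2}\le c_1/4,
\]
if first $D$ and then $T$ are large enough.

With \eqref{eq:learner} and the triangle inequality, we get $\E\{\xi(\widehat f)-\xi(f^*)\}^2\ge c_1/4$. The unit vectors of different blocks are orthogonal, so $\E\|\widehat f-f^*\|^2\gtrsim T/\ell\asymp T^{1/3}$. By \eqref{eq:pyth}, for some $U$,
\begin{equation}
\label{eq:excess}
\E_{G_U}\|\widehat f-f\|^2-R_T(G_U,1)\gtrsim T^{1/3}.
\end{equation}

\emph{Order of the Bayes risk.} Fix any $U$. Lemma \ref{lem:lower} gives $R_T(G_U,1)\gtrsim qT\asymp T^{1/3}$. For the reverse bound we use $2R_T=\E\|f-f'\|^2$. For an interval $I$, write $\epsilon(I)=|I|^{-1/2}\sum_{t\in I}\epsilon_t$. Let $\lambda=4\sqrt{\log T}$, and let $E_1$ be the event that $|\epsilon(I)|,|\epsilon'(I)|\le\lambda$ for all $I$. Then $P(E_1^c)\lesssim T^{-6}$ and $\E\|f-f'\|^4\lesssim T^2$, so $E_1^c$ contributes $O(1)$ to $\E\|f-f'\|^2$.

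On $E_1$, by \eqref{eq:replica}, each interval on which $f-f'$ is constant contributes at most $4\lambda^2$ to $\|f-f'\|^2$. Let $E_2$ be the event that all constant segments of $f$ and of $f'$ have length at least $T^{1/4}$. Then $P(E_2^c)\lesssim(qT+1)qT^{1/4}\lesssim T^{-1/12}$. The number of jumps has second moment $O(T^{2/3})$. By Cauchy--Schwarz, $E_1\cap E_2^c$ contributes $O(T^{1/3-1/24}\log T)$.

It remains to consider $E_1\cap E_2$. Let $w=\lceil37\lambda^2\rceil$. The average of $f-f'$ over any $w$ consecutive times has modulus less than $1/3$. So each change point of one signal is within distance $w$ of a change point of the other, and on $E_2$ this matching is one to one. Hence $\{1,\ldots,T\}$ splits into intersections $I=I^0\cap I^1$ of matched segments of $f$ and $f'$, and gaps between matched change points.

On an intersection, $|\epsilon(I)|\le2|\epsilon(I^0)|+2\lambda(w/|I|)^{1/2}\le2|\epsilon(I^0)|+1$, and similarly for $\epsilon'$ and $I^1$. So the intersection contributes at most a constant times $\epsilon(I^0)^2+\epsilon'(I^1)^2+1$. Since $\epsilon$ is independent of $f$, and $\epsilon'$ of $f'$, the expected total is $O(qT)$.

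On the intersections we also have $|f_t-f'_t|\le2\lambda|I|^{-1/2}=o(1)$. On a gap, therefore, $f-f'$ is a constant with modulus in $[1/2,2]$. So one of $\epsilon,\epsilon'$ has an average of modulus at least $1/4$ over the gap. For a change point $\tau$ of $f$, let $Q(\tau)$ be the greatest length of an interval that starts at $\tau$ or ends at $\tau-1$ and on which $\epsilon$ has such an average, or $0$ if there is none. Define $Q'(\tau')$ in the same way from $f'$ and $\epsilon'$. The gap between $\tau$ and $\tau'$ contributes at most $4\{Q(\tau)+Q'(\tau')\}$. Since $\E\{Q(\tau)\mid f\}\le\sum_k4ke^{-k/32}\lesssim1$, and likewise for $Q'$, the expected total is again $O(qT)$.

Thus $R_T(G_U,1)\asymp T^{1/3}$ for every $U$. Both inequalities of the theorem now follow from \eqref{eq:excess}. \qed

\section{Proof of Theorem \ref{thm4}}
\label{app:stab}

Since $f$ takes finitely many values, $m$ is smooth on $(0,\infty)$. We split the observation into two parts. Let $X=f/\sqrt2+Z'$, where $Z'$ is an independent copy of $Z$. Observing $(X,\theta f+Z)$ is equivalent to observing $f$ at signal-to-noise ratio $1/2+\theta^2$. Let $\Phi(\theta)=H(f\mid X,\theta f+Z)$ be the conditional Shannon entropy. By \eqref{eq:immse}, $\Phi'(\theta)=-\theta\,m(1/2+\theta^2)$. At $\theta_0=(s-1/2)^{1/2}\ge1/2$ we therefore have
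\begin{equation}
\label{eq:second}
0\le-m'(s)=\frac{\Phi''(\theta_0)+m(s)}{2\theta_0^2}\le2\{\Phi''(\theta_0)+m(1/2)\}.
\end{equation}
So it suffices to bound $\Phi''(\theta_0)$ from above.

\emph{A dyadic chain rule.} For $t\le T$, let $2^{k(t)}$ be the largest power of two dividing $t$. Let
\[
\Lambda_t=\{1\le i\le T:|i-t|<2^{k(t)}\},
\]
and let $\partial_t$ consist of the values $f_{t\pm2^{k(t)}}$ whose indices lie in $\{1,\ldots,T\}$. Order the indices by decreasing $k(t)$. The indices in $\partial_t$ come before $t$, and the other elements of $\Lambda_t$ come after $t$. By the Markov property, given $\partial_t$, the signal and the observations inside $\Lambda_t$ are independent of those outside. The chain rule for entropy thus gives
\[
\Phi(\theta)=\sum_{t=1}^TH\big(f_t\mid\partial_t,\,X,\,\theta f_{\Lambda_t}+Z_{\Lambda_t}\big).
\]
Let $d^t$ be the restriction of $f-\E(f\mid X)$ to $\Lambda_t$. Since we condition on $X$, we may replace $f_{\Lambda_t}$ by $d^t$ in the $t$th term. The sets $\Lambda_t$ with the same value of $k(t)$ are disjoint, so
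\begin{equation}
\label{eq:levels}
\sum_{t=1}^T\E\|d^t\|^2\le(1+\log_2T)\,m(1/2).
\end{equation}

\emph{Freezing the posterior.} Let $\pi_t(\cdot\mid\partial_t,X,y)$ be the conditional law of $f_t$ given $\partial_t$, $X$ and $\theta_0d^t+Z_{\Lambda_t}=y$. Entropy is at most cross entropy, so the $t$th term of $\Phi(\theta)$ is at most
\[
g_t(\theta)=-\E\log\pi_t\big(f_t\mid\partial_t,\,X,\,\theta d^t+Z_{\Lambda_t}\big),
\]
with equality at $\theta_0$. Put $\varphi_t=-\log\pi_t(f_t\mid\partial_t,X,\theta_0d^t+Z_{\Lambda_t})\ge0$. Since $Z$ is independent of $(f,X)$, a Gaussian change of measure gives
\[
g_t(\theta)=\E\Big[\varphi_t\exp\Big\{(\theta-\theta_0)\langle d^t,Z_{\Lambda_t}\rangle-\tfrac12(\theta-\theta_0)^2\|d^t\|^2\Big\}\Big].
\]
The vector $d^t$ is bounded, and $\E e^{\varphi_t}\le S$ because $f_t$ takes at most $S$ values. So we may differentiate under the expectation. The function $\sum_tg_t-\Phi$ is nonnegative and vanishes at $\theta_0$. Hence
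\begin{equation}
\label{eq:touch}
\Phi''(\theta_0)\le\sum_tg_t''(\theta_0)=\sum_t\E\big[\varphi_t\{\langle d^t,Z_{\Lambda_t}\rangle^2-\|d^t\|^2\}\big]\le\sum_t\E\big[\varphi_t\langle d^t,Z_{\Lambda_t}\rangle^2\big].
\end{equation}

\emph{Bounding each term.} Let $\lambda=\log(ST^4)$. Then $\E(\varphi_t-\lambda)_+^2\le2\E e^{\varphi_t-\lambda}\le2T^{-4}$. Since $f-\E(f\mid X)=-\sqrt2\{Z'-\E(Z'\mid X)\}$, we also have $\E\langle d^t,Z_{\Lambda_t}\rangle^4=3\E\|d^t\|^4\lesssim T^2$. Using $\varphi_t\le\lambda+(\varphi_t-\lambda)_+$ and Cauchy--Schwarz,
\[
\E\big[\varphi_t\langle d^t,Z_{\Lambda_t}\rangle^2\big]\le\lambda\,\E\|d^t\|^2+O(1/T).
\]
By \eqref{eq:levels} and \eqref{eq:touch},
\[
\Phi''(\theta_0)\le(1+\log_2T)\log(ST^4)\,m(1/2)+O(1).
\]
Substituting in \eqref{eq:second} completes the proof. \qed

\end{document}
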